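# Exact First-Order Optimality Conditions for Differences of Convex Mappings: Non-Borel Sets and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider in $\mathbb R^n$ the vector problem

$$(VP)\begin{cases}\mathbb R^p_+-\text{Minimize } f(x)-g(x),\\ \text{subject to } x\in D,\quad h(x)-k(x)\in-\mathbb R^m_+,\quad u(x)-v(x)=0\in\mathbb R^q,\end{cases}$$

where all components of $f,g,h,k,u,v$ are convex and $D$ is a fixed finite union of closed convex polyhedral cones. We ask which sets can be the subdifferentials of these components at the origin when it is a local weak minimal solution. The answer is the strongest necessary condition expressible through these subdifferentials. For $q\le 1$ we determine it and show that it is closed. For $q=0$ and convex $D$ it is the Fritz John rule of Taa [15]. For $q\ge2$, $n\ge q+2$ and $D=\mathbb R^n$ it is complete analytic, and hence not Borel. When $D$ may be nonconvex, polytopes suffice. We give a list of polytopes, with $n=33$ and $q=13$, in which only one entry $\theta$ of one gradient varies. For a suitable $D$, the values $\theta\in[0,1]$ consistent with optimality form any prescribed analytic subset of $[0,1]$. The same universality holds, in a larger fixed dimension, under linear complementarity constraints.

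**Mathematics Subject Classifications (2020).** Primary: 90C46; Secondary: 90C26, 90C29, 03E15.

**Key words:** Difference of convex mappings, Vector optimization, Equality constraints, Lagrange multipliers, Analytic sets, Complementarity constraints.

## 1. Introduction

A recurring aim in the study of differences of convex (d.c.) functions is to learn as much as possible about local optimality from the subdifferentials of the convex parts. Hiriart-Urruty [8] treated scalar problems. Taa [15] obtained a Fritz John rule for vector problems with d.c. inequalities and affine equalities. The rule is also sufficient when the subtracted functions are polyhedral and the objective multiplier is nonzero. Pang, Razaviyayn and Alvarado [12] and Correa, López and Pérez-Aros [3] developed the theory of d.c. constraints further. Rules for equalities that are not continuously differentiable were found by Halkin [6] and Ioffe [9]. Dolgopolik [4] proved sharper conditions for quasidifferentiable equalities, which include d.c. ones, under a constraint qualification.

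This paper asks where such improvements must end. Let $\mathcal O(D)$ be the set of all lists of subdifferentials that occur at a local weak minimal solution of some problem (VP) with the given cone $D$. A condition on subdifferentials is necessary for optimality precisely when it holds on $\mathcal O(D)$. We call it *exact* if it holds nowhere else. We prove the following.

1. For $q\le1$ there is a simple exact condition, and $\mathcal O(D)$ is closed. For $q=0$ and convex $D$, Taa's rule is exact (Theorem 3.1).
2. For $q\ge2$ and $n\ge q+2$, the set $\mathcal O(\mathbb R^n)$ is complete analytic. Hence no Borel condition on general convex subdifferentials is exact (Theorem 3.2).
3. There is one line $\mathbf A(\theta)$ of lists of polytopes in $\mathbb R^{33}$ with the following property. As $D$ ranges over finite unions of polyhedral convex cones, the sets $\{\theta\in[0,1]:\mathbf A(\theta)\in\mathcal O(D)\}$ are exactly the analytic subsets of $[0,1]$ (Theorem 3.3).

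The third statement is our main result. It shows that, for a certain fixed $D$, no rule with finitely many subgradients and multipliers subject to polynomial relations is exact, whatever the order of its quantifiers. Nor is any countable combination of such rules (Corollary 3.1).

The closest earlier results that we know concern algorithms. Franek and Krčál [5] reduced robust solvability of piecewise linear equations to the extension of maps into spheres. Using [2, 16], they showed that it is undecidable for an odd number, at least three, of equations and decidable for an even number. Their hard instances grow in size. The obstruction found here is to Borel definability. It appears with two equations in Theorem 3.2, and with fixed size and one real parameter in Theorem 3.3.

We share with [5, 6] the use of topological obstructions to removing zeros. Storing digits by affine maps is a standard device of analog computation [11], and descriptive aspects of Čech cohomology are studied in [1]. The mechanism specific to our setting is the following. If the subdifferentials of two convex functions lie in a subspace, then at small scales their difference nearly factors through the projection onto that subspace. Finitely many polyhedral constraints can therefore impose a functional inequality on this difference, and through it infinitely many equations on integer winding numbers.

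Section 2 fixes the setting and gives the auxiliary results. Section 3 contains the three theorems above. Section 4 treats complementarity constraints.

## 2. Preliminary

We write $|\cdot|$ for the Euclidean norm, put $\mathbb N=\{0,1,\dots\}$ and identify $\mathbb C$ with $\mathbb R^2$. Let $\mathcal K$ be the Polish space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff metric, and let $\sigma_A$ be the support function of a compact set $A$. A *polyhedral cone* will mean a nonempty finite union of closed convex polyhedral cones. Such a cone can be described by constraints $-k_j(x)\le0$ with $k_j$ polyhedral and convex, as in the sufficiency theorem of [15].

In (VP) we take $p\ge1$ and $m,q\ge0$. All components of $f,g,h,k,u,v$ are finite convex functions on $\mathbb R^n$ that vanish at $0$. This is the usual normalization after translating the reference point and discarding inactive inequalities. We put

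$$F=f-g,\qquad G=h-k,\qquad H=u-v.$$

The origin is a *local weak minimal solution* if no feasible $x$ near $0$ has $F_i(x)<0$ for all $i$.

DEFINITION 2.1. The *data* of (VP) are the subdifferentials at $0$ of all components of $f,g,h,k,u,v$. They form a point of $\mathcal K^{2(p+m+q)}$. For a fixed polyhedral cone $D$, we denote by $\mathcal O(D)$ the set of data of those problems for which $0$ is a local weak minimal solution.

We often specify data by the directional derivatives $w'=\sigma_{\partial w(0)}$, and we write $F'=f'-g'$, $G'=h'-k'$, $H'=u'-v'$. If $w$ is convex and $w(0)=0$, then

$$w(x)=w'(x)+o(|x|).\tag{1}$$

Moreover $\partial w$ is upper semicontinuous [13, Corollary 24.5.1]. Hence for each $\delta>0$ there is a ball about $0$ on which

$$w(x)-w(\tilde x)\le w'(x-\tilde x)+\delta|x-\tilde x|.\tag{2}$$

The next lemma supplies perturbations that leave the data unchanged.

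LEMMA 2.1. (a) *Let $\psi$ be $C^2$ near $0$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $H_j$ can be replaced near $0$ by $H_j+\psi$ without changing the data.*

(b) *Let $O\subset\mathbb R^n$ be open and let $\eta:O\to\mathbb R^q$ be smooth. There is a function $\beta>0$ on $O$ such that $\beta\eta$, extended by zero, is $C^2$ on $\mathbb R^n$ and has zero derivative outside $O$.*

*Proof.* For (a), cut $\psi$ off outside a small ball. Then replace $u_j,v_j$ by $u_j+\psi+L|x|^2$ and $v_j+L|x|^2$, with $L$ large.

For (b), choose smooth functions $\beta_i\ge0$ with compact supports in $O$ such that the sets $\{\beta_i>0\}$ cover $O$. Rescale them so that $\beta_i\le2^{-i}$ and $\|\beta_i\eta\|_{C^2}\le2^{-i}$, and put $\beta=\sum_i\beta_i$. □

We recall some facts from [10, Sections 14 and 25]. A subset $S$ of a Polish space is *analytic* if it is the image of a Borel subset of a Polish space under a Borel map. Equivalently,

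$$S=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{i\ge0}Z_{\alpha|i},\tag{3}$$

where the sets $Z_s$, indexed by finite sequences $s$ of natural numbers, are closed. The Cantor space $2^{\mathbb N}$ and the interval $[0,1]$ contain analytic sets that are not Borel. An analytic set is *complete* if every analytic subset of $2^{\mathbb N}$ is its preimage under a continuous map. Such a set is not Borel.

PROPOSITION 2.1. *The set $\mathcal O(D)$ is analytic.*

*Proof.* Lists of convex functions vanishing at $0$ form a Polish space under locally uniform convergence. The passage to the data is Borel, because $w'(d)=\inf_{i\ge1}i\,w(d/i)$.

For integers $a,b\ge1$, consider the lists that have a feasible point with $|x|\le1/a$ and all $F_i(x)\le-1/b$. They form a closed set $Z_{a,b}$. Local weak minimality means that, for some $a$, the list belongs to no $Z_{a,b}$. This is a Borel condition. □

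We shall represent analytic sets by linear equations over the integers. To each $e=(a_1,a_2,a_3,d)\in\mathbb N^3\times\{0,1\}$ we associate the equation

$$N^1_{a_1}+N^2_{a_2}+N^3_{a_3}=d\tag{4}$$

in three unknown integer sequences $N^1,N^2,N^3$. The following lemma may be known to specialists.

LEMMA 2.2. *Let $S$ be an analytic subset of a Polish space $Y$. There are open sets $O_e\subset Y$ such that $\theta\in S$ if and only if the equations* (4) *with $\theta\in O_e$ have a common integer solution.*

*Proof.* Write $S$ as in (3). Let $\varepsilon_i=1$ if $i$ is a square, and $\varepsilon_i=0$ otherwise. For $\theta\in Y$, consider the following system in integer unknowns $x_s$ and $y_{s,i}$, where $sj$ denotes $s$ followed by $j$:

$$x_\emptyset=1,\qquad y_{s,i}-2y_{s,i+1}=\varepsilon_i\Big(x_s-\sum_{j<i}x_{sj}\Big),\qquad x_s=0\ \text{ whenever }\theta\notin Z_s.\tag{5}$$

Each equation is imposed for an open set of $\theta$.

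Suppose that $\theta\in Z_{\alpha|i}$ for all $i$. Put $x_s=1$ on the initial segments of $\alpha$, and $x_s=0$ elsewhere. For each $s$, the right side of the middle equation vanishes for large $i$. Take $y_{s,i}=0$ for large $i$ and solve backwards. This solves (5).

Conversely, take a solution of (5). We claim that if $x_{sj}=0$ for all $j$, then $x_s=0$. In that case $y_i=y_{s,i}$ satisfies $y_i-2y_{i+1}=\varepsilon_ix_s$, so the sequence $(y_i)$ is bounded. Also $y_{j^2+1}=2^{2j}y_{(j+1)^2}$. Both of these integers therefore vanish for large $j$. The equation with $i=j^2$ and $j$ large then gives $x_s=0$.

Starting from $x_\emptyset=1$, the claim produces $\alpha$ with $x_{\alpha|i}\ne0$ for all $i$. Hence $\theta\in S$.

It remains to reach the form (4). Introduce auxiliary unknowns and number all unknowns by $\mathbb N$, reserving $x_0$ for the value zero. Each equation of (5) then becomes finitely many equations

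$$x_a+x_b-x_c=d,\qquad d\in\{0,1\}.$$

Replace each of these by $N^1_a+N^2_b+N^3_c=d$. Add, for every $a$ and every $\theta$,

$$N^1_a+N^2_0+N^3_a=0,\qquad N^1_0+N^2_a+N^3_a=0.$$

A solution $x$ gives the solution $N^1=N^2=-N^3=x$. Conversely, put $x_a=N^1_a-N^1_0$. The added equations give $N^1_a+N^2_b+N^3_c=x_a+x_b-x_c$. Finally, let $O_e$ be the open set on which $e$ has been imposed. □

## 3. Optimality Conditions

We begin with the cases that have a simple exact condition. Put

$$U=\{d\in D: F_i'(d)<0\ \text{ and }\ G_j'(d)<0\ \text{ for all } i,j\}.$$

THEOREM 3.1. (a) *Let $q=0$. The data belong to $\mathcal O(D)$ if and only if $U=\emptyset$. For convex $D$, this is equivalent to the rule of* [15]*: for all $x_i^*\in\partial g_i(0)$ and $w_j^*\in\partial k_j(0)$ there is a nonzero $(\alpha,\beta)\in\mathbb R^p_+\times\mathbb R^m_+$ with*

$$\sum_i\alpha_ix_i^*+\sum_j\beta_jw_j^*\in\sum_i\alpha_i\partial f_i(0)+\sum_j\beta_j\partial h_j(0)+N_D(0).$$

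(b) *Let $q=1$. The data belong to $\mathcal O(D)$ if and only if no path in $U$ joins a point where $H'>0$ to a point where $H'<0$.*

*In both cases $\mathcal O(D)$ is closed.*

*Proof.* Let $Q\subset U$ be compact. By (1), all $F_i$ and $G_j$ are negative on $tQ$ for small $t>0$. Taking for $Q$ a point gives necessity in (a). Taking a path and using the intermediate value theorem gives necessity in (b).

For sufficiency, take the support functions of the data as the convex functions, and add $|x|^2$ to each $h_j$. Every feasible point at which all objectives are negative then lies in $U$. This settles (a).

For (b), let $U_-$ be the union of the path components of $U$ on which $H'$ takes a negative value, and let $U_+=U\setminus U_-$. Both sets are open in $U$, since $U$ is locally path connected. The sets

$$O_\pm=\{x:\operatorname{dist}(x,U_\pm)<\operatorname{dist}(x,U_\mp\cup\{0\})\}$$

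are open and disjoint, contain $U_\pm$, and miss $0$. By Lemma 2.1 we may add to $H'$ a function that is positive on $O_+$ and negative on $O_-$. The sum has no zero in $U$.

Failure of either condition is witnessed by strict inequalities on a compact set. It therefore persists under small changes of the data, so $\mathcal O(D)$ is closed.

Finally, $U$ is the union, over all choices of $x_i^*$ and $w_j^*$, of the sets

$$\{d\in D: f_i'(d)<\langle x_i^*,d\rangle,\ \ h_j'(d)<\langle w_j^*,d\rangle\ \text{ for all }i,j\}.$$

For convex $D$, the theorem of the alternative [13, Theorem 21.1] and the sum rule show that such a set is empty exactly when the multipliers exist. □

We turn to two equalities. Assume $q\ge2$ and $n\ge q+2$. For $x\in\mathbb R^n$ put

$$\hat x=(x_1,\dots,x_4),\qquad \zeta=x_1+ix_2,\qquad M(x)=\max(|x_3|,|x_4|).$$

The unit sphere $S^3\subset\mathbb R^4$ is the union of the solid tori

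$$K_0=\{\|\zeta\|_\infty\le M\},\qquad V=\{\|\zeta\|_\infty\ge M\}.$$

The core of $V$ is the circle $\ell=\{x_3=x_4=0\}$, oriented counterclockwise in $\zeta$. For a nonempty compact set $K$ in the interior of $K_0$, define data $\mathbf B(K)$ by

$$f_i'=h_j'=\sigma_K(\hat x),\qquad g_i'=k_j'=|\hat x|\qquad\text{for all }i,j,$$

$$u_j'=\max(x_j,M),\quad v_j'=\max(-x_j,M)\quad(j=1,2),$$

$$u_j'=x_{j+2},\quad v_j'=0\quad(3\le j\le q).$$

Write $E=H_1+iH_2$ and $E'=H_1'+iH_2'$. Since $H_j'=\operatorname{sgn}(x_j)(|x_j|-M)^+$ for $j=1,2$, we have

$$E'=0\text{ on }K_0,\qquad \langle E',\zeta\rangle\ge0\text{ on }S^3,\qquad E'=\zeta\text{ on }\ell.\tag{6}$$

Below, $\mathrm H_1$ denotes first singular homology with integer coefficients.

LEMMA 3.1. *We have $\mathbf B(K)\in\mathcal O(\mathbb R^n)$ if and only if some homomorphism $\chi:\mathrm H_1(S^3\setminus K)\to\mathbb Z$ satisfies $\chi[\ell]=1$.*

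*Proof.* For a unit vector $\hat x$, we have $\sigma_K(\hat x)<1$ exactly when $\hat x\notin K$.

Suppose that $0$ is a local weak minimal solution of a problem with these data. Set $x_j=0$ for $j>q+2$. By (2) and the contraction principle, the last $q-2$ equations can be solved for $x_5,\dots,x_{q+2}$. This gives a continuous map $X(\hat x)=(\hat x,0)+o(|\hat x|)$ along which those equations hold.

Let $Q\subset S^3\setminus K$ be compact. By (1), all $F_i$ and $G_j$ are negative on $X(tQ)$ for all small $t>0$. Hence $E$ has no zero there.

For a singular $1$-cycle in $S^3\setminus K$, the winding number of $E(X(t\,\cdot))$ along the cycle is therefore defined and constant for small $t$. It is additive and vanishes on boundaries, so it defines a homomorphism $\chi$. By (1) and (6), $\chi[\ell]=1$.

Conversely, let $\chi$ be given. On a manifold, every such homomorphism is induced by a continuous map into the circle [7, Theorems 3.2 and 4.57]. Let $\eta:S^3\setminus K\to\mathbb C\setminus\{0\}$ induce $\chi$.

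Since $\chi[\ell]=1$, the quotient $\zeta/\eta$ has a continuous logarithm on $V$. Extend this logarithm by Tietze's theorem and multiply $\eta$ by its exponential. Then $\eta=\zeta$ on $V$, and (6) gives $\langle E',\eta\rangle\ge0$ on $S^3\setminus K$.

Regard $\eta$ as a function of $\hat x/|\hat x|$ on the open cone $O=\{F_1'<0\}$. A partition of unity gives a smooth $\tilde\eta$ on $O$ with $\langle\tilde\eta,\eta\rangle>0$. Take the support functions as the convex functions, and use Lemma 2.1 to replace $E'$ by $E'+\beta\tilde\eta$. This map has positive inner product with $\eta$ on $O$. Thus no feasible point near $0$ has $F_1<0$. □

THEOREM 3.2. *If $p\ge1$, $m\ge0$, $q\ge2$ and $n\ge q+2$, then $\mathcal O(\mathbb R^n)$ is complete analytic. In particular, it is not Borel.*

*Proof.* Let $S\subset2^{\mathbb N}$ be analytic, and take the sets $O_e$ of Lemma 2.2. Choose pairs $(e_i,Q_i)$, $i\ge1$, with $Q_i$ closed and open, such that $O_e=\bigcup\{Q_i:e_i=e\}$. Make (4) homogeneous by replacing its right side with $dN_*$, where $N_*$ is a new unknown.

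Fix $\theta\in2^{\mathbb N}$. Consider $N_*$ together with the unknowns occurring in $e_1,\dots,e_i$. Let $L_i$ be the group of integer values of these unknowns that satisfy every $e_j$ with $j\le i$ and $\theta\in Q_j$. Each $L_i$ is free abelian of finite rank, $L_0=\mathbb Z$, and forgetting unknowns defines maps $L_{i+1}\to L_i$. By Lemma 2.2,

$$\theta\in S\iff\text{some element of }\varprojlim L_i\text{ projects to }1\in L_0.\tag{7}$$

We construct handlebodies $K_0\supset K_1\supset\cdots$ and isomorphisms $\mathrm H_1(K_i)\cong L_i$ under which the inclusions induce these maps. Given $K_i$, choose a basis of $L_{i+1}$. Represent its images in $\mathrm H_1(K_i)$ by loops in the interior of $K_i$ with a common base point. In dimension three, general position makes their union an embedded wedge of circles, or a point if the rank is zero.

Attach finitely many arcs, creating no new cycles, so that the resulting graph is $2^{-i}$-dense in $K_i$. Let $K_{i+1}$ be a regular neighborhood of this graph in the interior of $K_i$.

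We make the choices so that $K_i$ depends only on the set $\{j\le i:\theta\in Q_j\}$. Then $K(\theta)=\bigcap_iK_i$ is a uniform limit, in the Hausdorff metric, of locally constant functions of $\theta$. Consequently $\theta\mapsto\mathbf B(K(\theta))$ is continuous.

By Alexander duality [7, Section 3.3], the linking pairing identifies $\operatorname{Hom}(\mathrm H_1(S^3\setminus K_i),\mathbb Z)$ with $\mathrm H_1(K_i)$, compatibly with inclusions. The open sets $S^3\setminus K_i$ increase to $S^3\setminus K(\theta)$. Hence

$$\operatorname{Hom}\big(\mathrm H_1(S^3\setminus K(\theta)),\mathbb Z\big)\cong\varprojlim L_i.$$

The circle $\ell$ links the core of $K_0$ once. So evaluation at $[\ell]$ is, up to sign, the projection to $L_0$. Lemma 3.1 and (7) now show that $\theta\in S$ if and only if $\mathbf B(K(\theta))\in\mathcal O(\mathbb R^n)$. Proposition 2.1 finishes the proof. □

In Theorem 3.2, infinitely much information is stored in the shape of a convex set. We now show that fixed polytopes and one real coefficient can do the same work.

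Take $p=1$, $m=0$, $q=13$ and $n=33$. Write $x=(\xi,\eta)$, where

$$\xi=(t,b,\zeta,y,y')\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R^8\times\mathbb R^8,$$

$$\eta=(c,r,s_0,\dots,s_4,z_1,z_2,z_3)\in\mathbb R^7\times\mathbb C^3.$$

Put $P_0x=y$, $P_jx=y_j$ for $j=1,2,3$, and $P_4x=y'$. There is one equality for each real coordinate of $\eta$. The data $\mathbf A(\theta)$ consist of $f'=-t$, $g'=0$ and the following directional derivatives.

| Equality | $u'$ | $v'$ |
|---|---|---|
| $c$ | $c$ | $0$ |
| $r$ | $r-\theta b$ | $0$ |
| $s_j$, $0\le j\le4$ | $s_j+\lVert P_jx\rVert_1$ | $\lVert P_jx\rVert_1$ |
| $z_j$, $1\le j\le3$ | $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$ | $0$ |

All subdifferentials are points, segments or cubes. The parameter $\theta$ occurs in one entry of one gradient.

Fix an analytic set $S\subset[0,1]$, and take open sets $O_e\subset\mathbb R$ from Lemma 2.2. We first encode them in a real number.

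For a closed dyadic interval $J\subset[0,1]$, let $3J$ and $5J$ be its concentric dilates. List all pairs $(e,J)$ with $5J\subset O_e$. There are countably infinitely many, since some $O_e$ equal $\mathbb R$. For $e=(a_1,a_2,a_3,d)$, the *block* of $(e,J)$ consists, in order, of:

- the digit $6+d$;
- $a_1$ ones, $a_2$ twos and $a_3$ threes;
- the binary digits that specify $J$, with $4$ written for $0$ and $5$ for $1$;
- the digit $8$.

Concatenate the blocks into a sequence $\iota_0\iota_1\iota_2\dots$, and put

$$\lambda=\sum_{i\ge0}\iota_i\,100^{-i}.$$

Next we define finitely many invertible affine maps of $\mathbb R^8$, called *transitions*. They do not depend on $S$. In *phase* $0$ there is one transition for each letter $\iota\in\{1,\dots,7\}$. In each of the phases $1$ and $2$ there is one for each $\iota\in\{1,\dots,8\}$.

Every transition with letter $\iota$ applies $a\mapsto\iota+a/100$ to both $y_6$ and $y_7$. In phase $0$ only, it has one further effect:

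- if $\iota\in\{1,2,3\}$, it halves $y_\iota$;
- if $\iota\in\{4,5\}$, it applies $a\mapsto(a+\iota-4)/2$ to both $y_4$ and $y_5$;
- if $\iota\in\{6,7\}$, it adds $\iota-5$ to $y_8$.

Let

$$\bar y=(1,\,1,\,1,\,-1,\,2,\,7.5,\,8.5,\,0).$$

A *run* $\rho$ is a finite, possibly empty, sequence of transitions applied successively to $\bar y$, in which the phase of each transition is the current eighth coordinate. Let $|\rho|$ be its length, $T_\rho$ its composite map and $\bar y_\rho=T_\rho\bar y$ its endpoint. All endpoints lie in $[-1,9]^8$.

LEMMA 3.2. *Let $\theta\in[0,1]$.*

(a) *If $\theta\in O_e$ and $e=(a_1,a_2,a_3,d)$, then some endpoint $y=\bar y_\rho$ satisfies*

$$y_j=2^{-a_j}\ (j=1,2,3),\qquad y_4<\theta<y_5,\qquad y_6\le\lambda\le y_7,\qquad y_8=1+d.$$

(b) *Let $\|T_\rho^{-1}y-\bar y\|_1<1/10$ for some run $\rho$. Suppose that $y_4\le\theta\le y_5$, $y_6\le\lambda\le y_7$ and $y_8=1+d$, where $d\in\{0,1\}$. Then $\theta\in O_e$ for some $e=(a_1,a_2,a_3,d)$ with $|2^{a_j}y_j-1|<1/10$ for $j=1,2,3$.*

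*Proof.* The tails $\lambda_i=\sum_{j\ge0}\iota_{i+j}100^{-j}$ satisfy

$$\lambda_i=\iota_i+\lambda_{i+1}/100\in[\iota_i,\iota_i+0.09].$$

Suppose that $\iota_i=8$ closes the block of $(e,J)$. The letters $\iota_{i-1},\dots,\iota_0$, in this order, define a run $\rho_i$. It leaves phase $0$ upon using the first digit $6+d$ of that block. Thus its composite map:

- multiplies $y_j$ by $2^{-a_j}$ for $j=1,2,3$;
- acts on $y_4,y_5$ by the increasing affine map of $[0,1]$ onto $J$;
- acts on $y_6,y_7$ by an increasing affine map that sends $\lambda_i$ to $\lambda$;
- adds $1+d$ to $y_8$.

For (a), choose $J\ni\theta$ with $5J\subset O_e$ and use this run. Its endpoint has $[y_4,y_5]=3J$, and $y_6\le\lambda\le y_7$ because $\lambda_i\in[7.5,8.5]$.

In (b), $\lambda$ is the image of a number in $[7.4,8.6]$ under the successive maps $a\mapsto\iota+a/100$ of the run. These maps send $[0,9]$ into the disjoint intervals $[\iota,\iota+0.09]$. Hence the last letter of $\rho$ is $\iota_0$, the preceding one is $\iota_1$, and so on. For $i=|\rho|$ we obtain $\lambda_i\in[7.4,8.6]$, so $\iota_i=8$ and $\rho=\rho_i$. Then $\theta\in[y_4,y_5]\subset5J\subset O_e$. The remaining assertions follow from the description of $\rho_i$. □

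We can now define the cone. Put $\mu=10^{-3}$. Divide $\mathbb C$ into sixteen closed sectors of angle $\pi/8$. For $d\in\{0,1\}$, let $\Gamma_d\subset\mathbb C^4$ be the union of those products of four sectors that contain a point $(z_1,z_2,z_3,\zeta)$ at which

$$\Pi_d=z_1z_2z_3\,\bar\zeta^{\,d}$$

is a negative real number. On each such product, the argument of a nonzero value of $\Pi_d$ differs from $\pi$ by at most $\pi/2$. Thus $\Gamma_d$ contains every point where $\Pi_d<0$ and no point where $\Pi_d>0$.

Consider the following rules for $x\in\mathbb R^{33}$.

- **(R0)** $c>0$.
- **(R1)** If $b=0$ and $\zeta=c$, then $r>0$. If $b=0$ and $\zeta=-c$, then $r<0$.
- **(R2)** If $b=0$ and $y=c\bar y$, then $s_0>\mu^2c$.
- **(R3)** If $b=c$ and $y'=y$, then $s_j>s_0$ for $j=1,\dots,4$.
- **(R4)** For each transition $T(a)=La+a^0$ of phase $i$: if $b=0$, $y_8'=ic$ and $y=Ly'+ca^0$, then $s_0>\mu s_4$.
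- **(R5)** For $j=1,2,3$: if $\|\zeta\|_\infty=c$ and $s_j\ge0$, then $z_j\ne0$.
- **(R6)** For $d=0,1$: if $b=\|\zeta\|_\infty=c$, $s_0\ge0$, $y_4\le r\le y_5$, $y_6\le\lambda c\le y_7$ and $y_8=(1+d)c$, then $(z_1,z_2,z_3,\zeta)\notin\Gamma_d$.

Let $D_\lambda$ be the set of points that *violate* at least one rule. Each way of violating a rule is described by finitely many homogeneous linear equations and weak inequalities. Hence $D_\lambda$ is a polyhedral cone. It depends on $S$ only through the coefficient $\lambda$.

LEMMA 3.3. *If $\theta\in S$, then $\mathbf A(\theta)\in\mathcal O(D_\lambda)$.*

*Proof.* Let $N^1,N^2,N^3$ solve the equations with $\theta\in O_e$. We have $T_\rho^{-1}y-\bar y=\Lambda_\rho(y-\bar y_\rho)$, where $\Lambda_\rho$ is diagonal with entries in $[1,100^{|\rho|}]$. There are at most $8^i$ runs of length $i$, so

$$\sum_\rho\mu^{|\rho|+1}100^{|\rho|}\le\frac{\mu}{1-800\mu}<1.\tag{8}$$

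Define

$$\omega_0(y)=\omega_4(y)=\sum_\rho\mu^{|\rho|+1}\Big(\tfrac1{10}-\|\Lambda_\rho(y-\bar y_\rho)\|_1\Big)^+.$$

For $j=1,2,3$, define $\omega_j(y_j)$ by the same formula, keeping only the $j$th coordinate inside the norm. Then

$$\omega_j(y_j)\ge\omega_0(y).\tag{9}$$

Moreover, $\omega_j(y_j)>0$ implies $|2^ay_j-1|<1/10$ for some $a\in\mathbb N$.

For each $j\in\{1,2,3\}$, the open sets

$$\{t>0,\ \zeta\ne0,\ |2^ay_j-t^2|<t^2/10\},\qquad a\in\mathbb N,$$

are pairwise disjoint. By Lemma 2.1(b), there is a $C^2$ function $\psi_j(\xi)$ that is a positive multiple of $\zeta^{N^j_a}$ on the $a$th set, and that vanishes at $0$ together with its derivative.

We impose the equalities

$$\begin{aligned}c&=t^2,& r&=\theta b+(t^2-b)\operatorname{Re}\zeta,\\ s_0&=t^2\omega_0(y/t^2)-2t^2b,& s_j&=t^2\omega_j(P_jx/t^2)-t^4\quad(1\le j\le4),\\ z_j&=\psi_j(\xi)\quad(1\le j\le3),\end{aligned}\tag{10}$$

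where the terms containing $\omega_j$ are zero at $t=0$.

We check that (10) has a decomposition with the required data. For $\nu>0$ we have $\nu\omega_0(y/\nu)=W^+(\nu,y)-W^-(\nu,y)$, where

$$W^+=\sum_\rho\mu^{|\rho|+1}\max\big(\nu/10,\ \|\Lambda_\rho(y-\nu\bar y_\rho)\|_1\big),\qquad W^-=\sum_\rho\mu^{|\rho|+1}\|\Lambda_\rho(y-\nu\bar y_\rho)\|_1.$$

By (8), these functions are convex and Lipschitz. At $\nu=0$ both equal $\sum_i\kappa_i|y_i|$, with $0\le\kappa_i\le1$. Add $\sum_i(1-\kappa_i)|y_i|+L\nu$ to both, with $L$ so large that they become nondecreasing in $\nu$. Substituting $\nu=t^2$ then gives two convex functions whose directional derivative at $0$ is $\|y\|_1$.

The same argument applies to $\omega_1,\dots,\omega_4$. All other nonlinear terms in (10) are covered by Lemma 2.1(a). With $f=-t$ and $g=0$, the data are $\mathbf A(\theta)$.

Now let $x$ satisfy (10) with $t>0$. We show that it obeys every rule. Rules (R0) and (R1) are immediate. Rule (R2) follows from $\omega_0(\bar y)\ge\mu/10>\mu^2$. Rule (R3) follows from (9) and $\omega_4=\omega_0$, since $2t^2b=2t^4$ when $b=c$.

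For (R4), every nonzero term of $\omega_0(y'/c)$ belongs to a run ending in phase $i$. Appending $T$ to that run gives a term of $\omega_0(y/c)$ that is $\mu$ times as large. Hence

$$s_0=c\,\omega_0(y/c)\ge\mu c\,\omega_0(y'/c)>\mu s_4.$$

In (R5), the inequality $s_j\ge0$ forces $\omega_j(y_j/c)>0$. Therefore $z_j\ne0$.

In (R6) we have $r=\theta c$ and $\omega_0(y/c)>0$. Lemma 3.2(b), applied to $y/c$, gives $e=(a_1,a_2,a_3,d)$ with $\theta\in O_e$ such that each $z_j$ is a positive multiple of $\zeta^{N^j_{a_j}}$. By (4), $\Pi_d>0$. Hence the point is outside $\Gamma_d$.

Thus no solution of (10) with $t>0$ belongs to $D_\lambda$, and $0$ is a local minimizer of $-t$. □

For the converse, take any problem with data $\mathbf A(\theta)$, and let $\mathbf e$ be the coordinate vector of $r$. By (1) and (2),

$$F(x)=-t+o(|x|),\qquad H(x)=\eta-\theta b\,\mathbf e-R(x),\qquad R(0)=0.\tag{11}$$

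Furthermore, for each $\delta>0$ there is a ball about $0$ on which every component of $R$ satisfies

$$|R_i(x)-R_i(\tilde x)|\le\delta|x-\tilde x|+2\|P_jx-P_j\tilde x\|_1.\tag{12}$$

The last term is present only for the component that corresponds to $s_j$.

LEMMA 3.4. *Let $\theta\in[0,1]$, and let $F,H$ be any functions satisfying* (11) *and* (12)*. If $0$ is a local minimizer of $F$ on $D_\lambda\cap\{H=0\}$, then $\theta\in S$.*

*Proof.* The maps $P_j$ involve only $\xi$, so $R$ is a contraction in $\eta$ near $0$. Hence $H=0$ has a Lipschitz solution $\eta=\eta(\xi)$ with $\eta(0)=0$. The function $R(\xi,\eta(\xi))$ satisfies (12) in the variable $\xi$.

If $t>0$ is small and $|\xi|\le2t$, then $F(\xi,\eta(\xi))<0$. This point therefore lies outside $D_\lambda$, so it obeys all the rules.

By (R0) and (12), the number $\gamma(t)=c(t,0,0,0,0)$ is positive and is $o(t)$. Let $W=[-10,10]^{19}$. For small $t$ and all $w\in W$, the map $\nu\mapsto c(t,\nu w)$ is a contraction of $[\gamma/2,2\gamma]$ into itself. Its fixed point depends continuously on $(t,w)$ and equals $(1+o(1))\gamma$, uniformly in $w$.

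We obtain a continuous family of points $x(t,w)$ that obey all the rules and satisfy

$$(b,\zeta,y,y')=cw,\qquad c=(1+o(1))\gamma(t).$$

From now on, coordinates refer to these points. By (12), the following hold uniformly in $w,\tilde w\in W$ as $t\downarrow0$.

(i) The values of $r-\theta b$ at $x(t,w)$ and $x(t,\tilde w)$ differ by $o(\gamma)$.

(ii) If $P_jw=P_j\tilde w$, the values of $s_j$ at these two points differ by $o(\gamma)$.

By (R1), the quantity in (i) takes both signs on $W$. Consequently,

$$r=\theta b+o(\gamma)\quad\text{uniformly on }W.\tag{13}$$

Say that $s_j$ is *positive at* a value $a\in P_jW$ if there is $\varepsilon>0$ such that $s_j\ge\varepsilon\gamma(t)$ for all sufficiently small $t$ and all $w$ with $P_jw=a$. By (ii), it suffices to check this for one such $w$.

Rule (R2) shows that $s_0$ is positive at $\bar y$. If $s_0$ is positive at $\bar y_\rho$, then (R3) shows that $s_4$ is positive at $\bar y_\rho$. It also shows that $s_j$ is positive at $(\bar y_\rho)_j$ for $j=1,2,3$. Rule (R4) then makes $s_0$ positive at $T\bar y_\rho$ for each transition $T$ that can follow $\rho$.

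By induction, $s_0$ is positive at every endpoint. In particular, $s_1,s_2,s_3$ are positive at every $2^{-a}$, $a\in\mathbb N$.

Fix $j\in\{1,2,3\}$ and $a\in\mathbb N$. By (R5), there is $t_{j,a}>0$ such that $z_j\ne0$ whenever

$$0<t\le t_{j,a},\qquad y_j/c=2^{-a},\qquad \|\zeta/c\|_\infty=1.$$

This set of parameters $(t,w)$ is the product of a convex set and the boundary of a square. The winding number of $z_j$ as $\zeta/c$ travels once counterclockwise around the square is therefore independent of all the other parameters. Call it $N^j_a$.

Finally, let $e=(a_1,a_2,a_3,d)$ satisfy $\theta\in O_e$. Choose $y/c$ to be the endpoint in Lemma 3.2(a), take $b/c=1$ and $y'=0$, and let $\zeta/c$ travel around the square. By (13) and the positivity of $s_0$, all hypotheses of (R6) hold on this loop for small $t$.

Thus $\Pi_d$ is never a negative real number on the loop, and it is nonzero by the preceding paragraph. Its winding number must vanish, which means that

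$$N^1_{a_1}+N^2_{a_2}+N^3_{a_3}-d=0.$$

The same three sequences satisfy every equation with $\theta\in O_e$. Lemma 2.2 gives $\theta\in S$. □

These lemmas yield the main result.

THEOREM 3.3. *A set $S\subset[0,1]$ is analytic if and only if there is a finite union $D\subset\mathbb R^{33}$ of closed convex polyhedral cones such that*

$$S=\{\theta\in[0,1]:\mathbf A(\theta)\in\mathcal O(D)\}.$$

*The cone can always be taken from the single family $D_\lambda$, $\lambda\in\mathbb R$.*

*Proof.* The displayed set is analytic by Proposition 2.1, since $\mathbf A$ is continuous. For analytic $S$, Lemmas 3.3 and 3.4 show that $D_\lambda$ has the required property. □

To state the consequence for multiplier rules, call a condition *elementary* if it is a first-order formula over the ordered field $\mathbb R$, with real constants and with predicates for membership in $D$ and in the subdifferentials. Such a formula may quantify in any order over finitely many subgradients, multipliers, points and directions. The rule in Theorem 3.1(a) is an example.

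COROLLARY 3.1. *There is a polyhedral cone $D\subset\mathbb R^{33}$ with the following property, for $p=1$, $m=0$ and $q=13$. Take any necessary optimality condition built from elementary conditions by iterated countable conjunctions and disjunctions. Then it is satisfied by $\mathbf A(\theta)$ for uncountably many $\theta$ such that no problem with data $\mathbf A(\theta)$ has a local minimum at $0$.*

*Proof.* Apply Theorem 3.3 to an analytic set $S$ that is not Borel. By the Tarski–Seidenberg theorem, each elementary condition defines a semialgebraic set of $\theta$. The given condition therefore defines a Borel set $B\subset[0,1]$, and necessity gives $S\subset B$. If $B\setminus S$ were countable, then $S$ would be Borel. □

*Remark 3.1.* Every equality mapping with data $\mathbf A(\theta)$ is Fréchet differentiable at $0$ with surjective derivative, and its zero set is locally a Lipschitz graph. The complexity in Theorem 3.3 comes from the ways in which this graph can avoid $D$.

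*Remark 3.2.* Theorem 3.2 uses subdifferentials that are not polytopes. Theorem 3.3 uses a nonconvex cone that is held fixed while the convex functions vary. We do not know whether the exact condition is always Borel when the subdifferentials are polytopes and $D$ is convex.

## 4. Application to Mathematical Programming with Complementarity Constraints

Fixed nonconvex polyhedral cones arise in programs with complementarity constraints, for which several inequivalent stationarity conditions are in use [14]. For a matrix $A$, let

$$D^A=\{(x,\alpha,\beta)\in\mathbb R^n\times\mathbb R^N\times\mathbb R^N: A(x,\alpha,\beta)=0,\ \alpha\ge0,\ \beta\ge0,\ \langle\alpha,\beta\rangle=0\}.$$

We use the following standard lifting.

LEMMA 4.1. *For each polyhedral cone $D\subset\mathbb R^n$ there are a matrix $A$ and a Lipschitz map $\Xi:\mathbb R^n\to\mathbb R^{2N}$, with $\Xi(0)=0$, such that*

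$$D^A=\{(x,\Xi(x)):x\in D\}.$$

*The size of $A$ depends only on the numbers of pieces and inequalities describing $D$.*

*Proof.* Write $D=\{\varphi\ge0\}$, where $\varphi$ is a maximum of minima of linear forms. The function $\varphi$ can be computed by finitely many linear operations and positive parts.

For each positive part $l^+$, introduce a complementary pair with $\alpha_i-\beta_i=l$, and use $\alpha_i$ in place of $l^+$ thereafter. This forces $\alpha_i=l^+$ and $\beta_i=(-l)^+$. Introduce a last pair with $\alpha_N-\beta_N=\varphi$, and impose $\beta_N=0$. Let $\Xi(x)$ be the list of these positive and negative parts, which is defined for every $x$. □

We regard $\mathbf A(\theta)$ as data on $\mathbb R^{33+2N}$ by giving all subgradients zero components in $(\alpha,\beta)$.

THEOREM 4.1. *There is a fixed matrix size such that, for every analytic set $S\subset[0,1]$, some real matrix $A$ of that size satisfies*

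$$S=\{\theta\in[0,1]:\mathbf A(\theta)\in\mathcal O(D^A)\}.$$

*Proof.* Apply Lemma 4.1 to the cone $D_\lambda$ associated with $S$. The resulting size does not depend on $\lambda$.

If $\theta\in S$, use the functions of Lemma 3.3, taken independent of $(\alpha,\beta)$.

Conversely, let $\theta\in[0,1]$, and suppose that a problem on $D^A$ with data $\mathbf A(\theta)$ has a local minimum at $0$. Compose its objective and equality mapping with $x\mapsto(x,\Xi(x))$. By (1), (2) and the Lipschitz property of $\Xi$, the composite functions satisfy (11) and (12). The origin is a local minimizer of the composite problem on $D_\lambda$. Lemma 3.4 gives $\theta\in S$. □
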